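\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bE}{\mathbb E}
\newcommand{\bH}{\mathbb H}
\newcommand{\K}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Koopman invariance of Gaussian kernel spaces]{Koopman invariance of Gaussian kernel spaces: a classification for Lipschitz SDEs with nondegenerate additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We characterize the stochastic differential equations on $\R^n$ with globally Lipschitz drift and constant invertible diffusion matrix whose Koopman operator, at a single lag time, leaves some Gaussian reproducing kernel Hilbert space invariant. In contrast to the deterministic case, there are nonlinear and even bistable examples. Up to a linear change of coordinates, the systems in question are exactly the independent products of an affine system and of scalar equations with drift $-2\tau'/\tau$, where $\tau$ is an entire function of Gaussian growth whose zeros satisfy the Stieltjes relations. Within the same class of equations, they are also exactly those for which Gaussian kernel extended dynamic mode decomposition, with exact expectations on the lattice $h\mathbb Z^n$, converges uniformly at a rate $e^{-c/h^2}$.
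\end{abstract}
\maketitle

\noindent\textbf{Mathematics subject classifications.} 37M99, 47B32, 60H10, 34M35

\section{Introduction}

Kernel extended dynamic mode decomposition (kEDMD; \cite{WRK}) approximates the Koopman operator of a dynamical system by kernel interpolation of snapshot data. Pointwise error bounds were obtained by K\"ohne et al.~\cite{Koh} for deterministic systems and by Hertel, Philipp, Schaller and Worthmann~\cite{Her} for stochastic ones. They rest on one structural hypothesis: the Koopman operator maps the reproducing kernel Hilbert space (RKHS) into itself. Both works verify it for Sobolev spaces, and \cite{Her} leaves other kernels to future work.

For the widely used Gaussian kernel, the deterministic answer is negative, since invariance forces the dynamics to be affine~\cite{IIS,Gon}. Noise could change this, because the heat semigroup maps all of $L^2$ into a Gaussian RKHS. Philipp et al.~\cite{Phi} proved invariance for linear stochastic differential equations (SDEs) under a Lyapunov-type inequality, and invariance on general function spaces is studied in~\cite{Col}. We know of no published characterization of the nonlinear SDEs that preserve a Gaussian RKHS.

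In this paper, we give such a characterization in every dimension, for globally Lipschitz drift and nondegenerate additive noise. We do not assume reversibility, ergodicity or further smoothness, and we require invariance at one lag time only. The answer is arithmetic in nature. For instance,
\[
dX_t=-a\tanh(X_t)\,dt+\sqrt2\,dW_t
\]
preserves some Gaussian RKHS if and only if $a\in\{0,2,4,\dots\}$. Certain double-well systems preserve one as well, but no nonlinear coupling of coordinates is possible. We also show that the hypothesis is not an artefact of the error analysis: on lattices, it is equivalent to convergence of kEDMD at the Gaussian rate.

The proof links Koopman invariance to Schr\"odinger operators with trivial monodromy. We use the local criterion of Duistermaat and Gr\"unbaum~\cite{DG} in Veselov's form~\cite{Ves}. The idea that single-valued Hadamard coefficients force poles onto hyperplanes is due to Berest and Veselov~\cite{BV}, see also~\cite{CFV}. Our examples are the exactly solvable models of Wong~\cite{Won} and of Hongler and Zheng~\cite{HZ}. The main work here is to derive this complex structure from one inclusion of function spaces, to control its growth, and to prove the converse.

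Section~\ref{s:set} contains the setting and the main results. Section~\ref{s:equiv} establishes equivalent forms of invariance. Section~\ref{s:split} reduces the classification to scalar equations, which are treated in Section~\ref{s:scalar}. Examples and conclusions follow in Sections~\ref{s:ex} and~\ref{s:end}.

\medskip\noindent\textbf{Notation.} Points of $\C^n$ are written $z=x+iy$. The product $z\cdot z'$ is bilinear, and $|z|$ is the Hermitian norm. On holomorphic functions, $\nabla$ and $\Delta$ are complex derivatives. Functions are identified with their analytic continuations. We write $\|\cdot\|_p$ for the $L^p(\R^n)$-norm and $\Pi_\mu$ for the Fourier projection onto frequencies $|\eta|\le\mu$. The heat kernel is $G_t(z)=(4\pi t)^{-n/2}e^{-z\cdot z/(4t)}$. Constants $c,C>0$ may change from line to line.

\section{Koopman operator and Gaussian kernels: setting and main results}\label{s:set}

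\subsection{The Koopman operator of an SDE}
Let $b:\R^n\to\R^n$ be Lipschitz with constant $\ell\ge1$, and consider
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\sqrt2\,dW_t .
\end{equation}
Any constant invertible diffusion matrix $\sigma$ is reduced to this case by $x\mapsto\sqrt2\sigma^{-1}x$, which preserves the family of Gaussian kernels. The Koopman operator is $\K_tf(x)=\bE f(X_t^x)$, with generator $\cL=\Delta+b\cdot\nabla$.

Let $\phi_t$ be the flow of $b$. By Gronwall's lemma, $x\mapsto X^x_t$ is bi-Lipschitz with constant $e^{\ell t}$, so $\K_t$ is bounded on every $L^p$. Likewise,
\begin{equation}\label{dev}
\sup_{s\le t}|X_s^x-\phi_s(x)|\le\sqrt2e^{\ell t}\sup_{s\le t}|W_s|.
\end{equation}
By \cite[Theorem 1.2]{MPZ}, the transition density satisfies
\begin{equation}\label{aronson}
p_t(x,w)\le Ct^{-n/2}e^{-c|\phi_t(x)-w|^2/t},\qquad 0<t\le1 .
\end{equation}

\subsection{Recap on Gaussian kernels and kEDMD}
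For a positive definite matrix $\Gamma$, the kernel $\exp(-\frac12(x-x')\cdot\Gamma^{-1}(x-x'))$ has the RKHS $\bH_\Gamma$. Up to a constant factor, its norm is
\[
\|f\|_\Gamma^2=\int|\hat f(\eta)|^2e^{\eta\cdot\Gamma\eta/2}\,d\eta .
\]
Kernel interpolation of square-summable data on $h\mathbb Z^n$ is given by
\[
\widehat{S_hg}(\eta)=h^nm_h(\eta)\sum_jg(hj)e^{-ihj\cdot\eta},
\]
where $m_h$ is $e^{-\eta\cdot\Gamma\eta/2}$ divided by its $(2\pi/h)\mathbb Z^n$-periodization. On $\bH_\Gamma$, the operator $S_h$ is an orthogonal projection. As in \cite[Section 4.1]{Her}, the kEDMD approximant with exact expectations is $S_h\K_TS_h$.

\subsection{Main contribution: classification of systems with Gaussian invariance}
Our first result shows that several natural requirements on \eqref{sde} coincide.

\begin{theorem}[Equivalent forms of invariance]\label{t:equiv}
Fix $T>0$ and $\Gamma$. The following are equivalent for \eqref{sde}.
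\begin{enumerate}
\item[(a)] $\K_T\bH_\Gamma\subset\bH_{\Gamma'}$ for some $\Gamma'$.
\item[(b)] For every $t>0$ there is $\gamma>0$ with $\K_tL^2\subset\bH_{\gamma I}$.
\item[(c)] For all $f\in\bH_\Gamma$, $\K_Tf$ is entire and $|\K_Tf(z)|\le Ce^{C|y|^2}\|f\|_\Gamma$.
\item[(d)] $\|\K_T-S_h\K_TS_h\|_{\bH_\Gamma\to L^\infty}\le Ce^{-c/h^2}$ for all $h\in(0,1]$.
\end{enumerate}
\end{theorem}

We call $b$ \emph{admissible} if these conditions hold. By (a) and (b), this means precisely that some Gaussian RKHS is invariant under $\K_T$, and it does not depend on $T$.

A Lipschitz function $b:\R\to\R$ is called a \emph{Stieltjes drift} if $\tau(x)=\exp(-\frac12\int_0^xb)$ extends to an entire function with the following two properties.
\begin{enumerate}
\item[(G)] $|\tau(x+iy)|\le C\tau(x)e^{Cy^2}$ for all $x,y\in\R$.
\item[(S)] At every zero $z_0$ of $\tau$, of multiplicity $k$, the Laurent series of $\tau'/\tau$ contains none of the powers $(z-z_0)^{2j}$ with $0\le j<k$.
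\end{enumerate}
The conditions (S) are the generalized Stieltjes relations of~\cite{Ves}. At a simple zero they say that $\tau''(z_0)=0$.

\begin{theorem}[Classification]\label{t:main}
A Lipschitz drift $b:\R^n\to\R^n$ in \eqref{sde} is admissible if and only if, in suitable orthonormal coordinates,
\[
b(x)=\big(b_1(x_1),\dots,b_m(x_m),\ b_{\rm aff}(x_{m+1},\dots,x_n)\big),\qquad 0\le m\le n,
\]
where $b_1,\dots,b_m$ are Stieltjes drifts and $b_{\rm aff}$ is affine.
\end{theorem}

\begin{corollary}[Rigidity and quantized noise levels]\label{c:main}
Let $b$ be Lipschitz and not affine. If $b$ extends to an entire map, it is not admissible. In any case, the values $\eps>0$ for which $dX_t=b(X_t)\,dt+\sqrt{2\eps}\,dW_t$ preserves some Gaussian RKHS lie in a set of the form $\{\eps_0/k:k\in\mathbb N\}$.
\end{corollary}

Theorem~\ref{t:equiv} is proved in Section~\ref{s:pfequiv}, and the other two results in Section~\ref{s:pfmain}.

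\section{Equivalent forms of Gaussian invariance}\label{s:equiv}

\subsection{A frequency estimate}
The following lemma lets us pass from very smooth observables to all of $L^2$, and from one lag time to all. Its proof is the Dirichlet quotient method for backward uniqueness, cf.~\cite{BT}.

\begin{lemma}\label{l:freq}
Fix $T>0$. For all real $\varphi$ with $\|\varphi\|_2=1$, all $\mu>0$ and all $t\in(0,T]$,
\begin{align}
\|\K_T^*\varphi\|_2&\ge c\exp(-C\|\nabla\varphi\|_2^2),\label{f1}\\
\|\K_T^*\varphi\|_2&\le2\|\Pi_\mu\K_T^*\varphi\|_2+Ce^{-c\mu^2},\label{f2}\\
\|\K_t^*\varphi\|_2&\le C\|\K_T^*\varphi\|_2^{ct}.\label{f3}
\end{align}
\end{lemma}
\begin{proof}
The constants will depend only on $n,\ell,T$. By approximation, we may thus assume that $b$ has bounded derivatives of all positive orders and that $\varphi$ is a Schwartz function. The function $v=\K_t^*\varphi$ solves $\partial_tv=\Delta v-\operatorname{div}(bv)$. Put $H=\|v\|_2^2$, $E=\|\nabla v\|_2^2$ and $N=E/H$. Integration by parts gives $H'=-2E+O(H)$ and $\langle\Delta v,b\cdot\nabla v\rangle=O(E)$. Therefore
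\[
HN'=-2\|\Delta v+Nv\|_2^2+2\langle\Delta v+Nv,v\operatorname{div}b\rangle+O(E)\le C(H+E).
\]
Hence $1+N(t)\le C(1+N(s))$ for $s\le t\le T$. Moreover, $\log\|v(t)\|_2=-I(t)+O(1)$ with $I(t)=\int_0^t(1+N)$. Now \eqref{f1} follows from $I(T)\le C(1+N(0))$, and \eqref{f3} from $I(T)\le CI(t)/t$. If $N(T)\le\mu^2/2$, Chebyshev's inequality gives \eqref{f2}. Otherwise $I(T)\ge c\mu^2$, which also gives \eqref{f2}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:equiv}}\label{s:pfequiv}
Clearly (b) implies (a). The closed graph theorem and Fourier inversion show that (a) implies (c).

\smallskip\noindent\textbf{Step 1: (a) implies (d).}
We have $1-m_h\le Ce^{-c/h^2}$ for $|\eta|\le c/h$. Hence, for any $\Gamma'$, Poisson summation yields
\[
\|g-S_hg\|_\infty\le C\int|\hat g|(1-m_h)\le Ce^{-c/h^2}\|g\|_{\Gamma'}.
\]
Apply this to the splitting $\K_T(I-S_h)+(I-S_h)\K_TS_h$ of the error used in~\cite{Koh,Her}.

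\smallskip\noindent\textbf{Step 2: a dyadic estimate.}
Let $\psi$ be a real, even Littlewood--Paley function with spectrum in $\frac12\le|\eta|\le2$, and let $\psi_\xi=\xi^n\psi(\xi\,\cdot)$. We show that each of (c) and (d) implies
\begin{equation}\label{dyadic}
\|\psi_\xi*\K_Tf\|_\infty\le Ce^{-c\xi^2}\|f\|_\Gamma,\qquad\xi\ge1 .
\end{equation}
Under (c), Cauchy's estimates give $\|\Delta^j\K_Tf\|_\infty\le C(Cj)^j\|f\|_\Gamma$. Since $\|\Delta^{-j}\psi_\xi\|_1\le C^{j+1}\xi^{-2j}$, it suffices to choose $j\approx c\xi^2$.

Under (d), let $g=\K_TS_hf$. The points $X_T^{hj}$ are $ch$-separated, so the Sobolev embedding gives
\[
\sum_j|g(hj)|^2\le\bE\sum_j|S_hf(X_T^{hj})|^2\le Ch^{-n}\|f\|_\Gamma^2 .
\]
For large $\xi$ take $h=C/\xi$ with $C$ so large that $m_h\le e^{-c\xi^2}$ on the spectrum of $\psi_\xi$. Then $\|\psi_\xi*S_hg\|_\infty\le Ce^{-c\xi^2}\|f\|_\Gamma$, and (d) gives \eqref{dyadic}.

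\smallskip\noindent\textbf{Step 3: \eqref{dyadic} implies (b).}
Let $\varphi=\psi_\xi(x-\cdot)$. By duality, $\|\Pi_\mu\K_T^*\varphi\|_2\le Ce^{C\mu^2-c\xi^2}$. Taking for $\mu$ a small multiple of $\xi$ in \eqref{f2}, we get $\|\K_T^*\varphi\|_2\le Ce^{-c\xi^2}$. By \eqref{dev}, also $\int|w-\phi_T(x)|\,|\K_T^*\varphi(w)|\,dw\le C$. Together these give $\|\K_T^*\varphi\|_1\le Ce^{-c\xi^2}$, uniformly in $x$. In other words,
\begin{equation}\label{dyadic2}
\|\psi_\xi*\K_Tg\|_\infty\le Ce^{-c\xi^2}\|g\|_\infty .
\end{equation}
The same operators are uniformly bounded on $L^1$. Interpolation and dyadic summation give $\|(I-\Pi_\xi)\K_T\|_{L^2\to L^2}\le Ce^{-c\xi^2}$. By \eqref{f3}, it follows that $\|(I-\Pi_\xi)\K_t\|_{L^2\to L^2}\le Ce^{-ct\xi^2}$ for $t\le T$. Thus $\|\K_tg\|_{ctI}\le C\|g\|_2$ for $t\le T$, and the semigroup property covers $t>T$. \qed

\smallskip
For admissible $b$, the proof provides two further bounds:
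\begin{align}
|\K_tg(z)|&\le Ct^{-n/4}e^{C|y|^2/t}\|g\|_2&&(0<t\le1),\label{L2}\\
|\K_tg(z)|&\le C_te^{C_t|y|^2}\|g\|_\infty&&(t>0).\label{Linf}
\end{align}
The first follows by Fourier inversion. The second follows by summing \eqref{dyadic2}, which now holds at every lag, with Bernstein's inequality.

\subsection{Auxiliary estimates}
The two-constants theorem on half-discs gives the following. If $v\le M$ is plurisubharmonic on $|z|<R$, with $M>0$, and $v\le0$ at real points, then
\begin{equation}\label{tc}
v(z)\le CM|y|/R\qquad(|z|\le R/2).
\end{equation}
Applying this on a ball whose radius is a small multiple of $R$, we obtain the next lemma.

\begin{lemma}\label{l:tc}
Given $c,C>0$, there is $\delta>0$ with the following property. If $F$ is holomorphic on $|z|<R$, $|F|\le Ce^{CR^2}$, and $|F(x)|\le Ce^{C|x|^2-cR^2}$ at real points, then $|F|\le Ce^{-cR^2/4}$ on $|z|\le\delta R$.
\end{lemma}

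\begin{lemma}[Growing observables]\label{l:grow}
Let $b$ be admissible and $\gamma>0$. For every sufficiently small $t>0$ there is $C$ such that, whenever $x_0\in\R^n$ and $|g(w)|\le e^{\gamma|w-\phi_t(x_0)|^2}$, the function $\K_tg$ is entire and $|\K_tg(z)|\le Ce^{C|z-x_0|^2}$.
\end{lemma}
\begin{proof}
Let $g_j$ be the restriction of $g$ to $j\le|w-\phi_t(x_0)|<j+1$. For small $t$, \eqref{dev} gives $\bE\exp((2\gamma+1)|X_t^x-\phi_t(x_0)|^2)\le Ce^{C|x-x_0|^2}$. Hence $|\K_tg_j(x)|\le Ce^{C|x-x_0|^2-j^2}$. By \eqref{Linf}, $|\K_tg_j(z)|\le Ce^{Cj^2+C|y|^2}$. Lemma~\ref{l:tc} improves this to $Ce^{-j^2/4}$ when $|z-x_0|\le\delta j$. Now sum over $j$.
\end{proof}

The last estimate holds for every Lipschitz drift. It follows the time-analyticity argument of~\cite{DZ}.

\begin{lemma}\label{l:time}
For fixed $t>0$, all bounded $g$ and all $j\ge0$,
\[
|\cL^j\K_tg(x)|+|\nabla\cL^j\K_tg(x)|\le C^{j+1}j!\,e^{|b(x)|^2}\|g\|_\infty .
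\]
\end{lemma}
\begin{proof}
Put $\mu=j+1+|b(x)|^2$ and $r=c\mu^{-1/2}$, so that $(j+1)r^2\le t/2$. Within distance $(j+1)r$ of $x$ we have $r|b|\le C$. On parabolic cylinders of radius $r$ in this region, the interior Schauder estimate bounds $r^2|\partial_tu|+r|\nabla u|$ at the top centre by $C\sup|u|$, for every solution of $\partial_tu=\cL u$. Apply it successively to the time derivatives of $\K_tg$. This gives the bound $(C\mu)^{j+1}\|g\|_\infty$, and $\mu^{j+1}\le(j+1)!\,e^\mu$.
\end{proof}

\section{Decoupling of admissible systems}\label{s:split}

\begin{theorem}[Decoupling]\label{t:split}
Every admissible drift has the product form of Theorem~\ref{t:main} with admissible scalar drifts $b_1,\dots,b_m$, each of which has a pole in $\C$.
\end{theorem}

Throughout this section, $b$ is admissible. For small $t$, the map $u=\K_t\,\mathrm{id}$ satisfies $\|Du-I\|\le e^{\ell t}-1<1$ on $\R^n$, and
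\begin{equation}\label{mero}
(Du)\,b=\K_tb-\Delta u .
\end{equation}
By Lemma~\ref{l:grow}, $u$ and $\K_tb$ are entire and $O(e^{C|z|^2})$. Thus $b$ is meromorphic on $\C^n$. Its polar set $\Sigma$ is empty or a hypersurface. It is invariant under conjugation and has no real points.

\subsection{The heat coefficients are entire}
Fix $w\in\R^n$ and write $\omega=z-w$. The function $F_t(z)=p_t(z,w)/G_t(\omega)$ solves
\begin{equation}\label{Feq}
t\partial_tF+\omega\cdot\nabla F+\tfrac12(\omega\cdot b)F=t\cL F .
\end{equation}
Its formal expansion $\sum U_jt^j$ defines the Hadamard coefficients
\begin{equation}\label{had}
\begin{aligned}
U_0(z)&=\exp\Big(-\frac12\int_0^1\omega\cdot b(w+s\omega)\,ds\Big),\\
U_j(z)&=U_0(z)\int_0^1s^{j-1}\frac{\cL U_{j-1}}{U_0}(w+s\omega)\,ds .
\end{aligned}
\end{equation}
They are smooth on $\R^n$ and holomorphic near $w$.

\begin{proposition}\label{p:had}
For every real $w$, all $U_j$ extend to entire functions.
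\end{proposition}
\begin{proof}
We may take $w=0$. By \eqref{aronson} and \eqref{L2}, applied to $p_t=\K_{t/2}p_{t/2}$, the function $F_t$ is entire and
\begin{equation}\label{crude}
|F_t(z)|\le Ce^{C|z|^2/t},\qquad 0<t\le1 .
\end{equation}
Equation \eqref{Feq}, integrated in $t$, continues analytically and so holds on $\C^n\setminus\Sigma$.

\smallskip\noindent\textbf{Step 1: real asymptotics.}
For $J\ge n$ let $E_J=G_t\sum_{j\le J}U_jt^j$. Then $p-E_J$ has zero initial value, and $(\partial_t-\cL)E_J=-t^JG_t\cL U_J$. On the real ball $|x|\le R$, for $t$ small independently of $J$, we have $(\partial_t-\cL)(t^{J+1}G_tU_0)\ge\frac12t^JG_tU_0$. The comparison principle gives
\[
|p_t-E_J|\le2t^{J+1}G_tU_0\sup_{|x|\le R}\Big|\frac{\cL U_J}{U_0}\Big|+\sup_{s\le t,\,|x|=R}|p_s-E_J(s)| .
\]
For fixed $J$, the last term is $O(e^{-cR^2/t})$ by \eqref{aronson}, with $c$ independent of $R$. Hence $F_t$ stays bounded on real compact sets as $t\to0$.

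Cauchy's estimates on $j$ nested balls in \eqref{had} give $|U_j|+|\cL U_j|\le C^{j+1}j!$ on a small complex ball. Using the comparison for small $R$, we obtain on a fixed real ball $B_0$ around $0$
\begin{equation}\label{gevrey}
\Big|F_t-\sum_{j\le J}U_jt^j\Big|\le C(CJt)^J+Ce^{-c/t},\qquad n\le J\le c/t .
\end{equation}

\smallskip\noindent\textbf{Step 2: subexponential growth.}
We claim that the upper semicontinuous function
\[
\Phi(z)=\limsup_{t\to0,\ z'\to z}t\log|F_t(z')|
\]
is nonpositive. Step 1, \eqref{crude} and \eqref{tc} give $\Phi\le C|y||z|$. Applying \eqref{tc} to the remainder in \eqref{gevrey}, with $J$ a small multiple of $1/t$, shows that $\Phi\le0$ near $0$.

Suppose that $\Phi$ is positive somewhere. For small $\eps\in(0,\frac14)$, the supremum $A$ of $(\Phi-\eps|x|^2)/|y|^4$ over $y\ne0$ is then positive. By the two bounds just obtained, it is finite and attained at some $z_*$. Thus $\Psi=\eps|x|^2+A|y|^4$ touches $\Phi$ from above at $z_*$, and $\Psi(z_*)>0$.

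We want to test \eqref{Feq} at $z_*$, which may however be a pole. Choose $t_k\to0$ and $z_k\to z_*$ realizing $\Phi(z_*)$. On $I_k=[t_k^2,t_k^{1/2}]$ let $\theta_k(t)=(\log t/\log t_k-1)^2$, and set
\[
v_k(z)=\max\Big\{-1,\ \max_{t\in I_k}\big(t\log|F_t(z)|-\theta_k(t)\big)\Big\}-\Psi(z)-|z-z_*|^2 .
\]
Fix a small ball of radius $r$ around $z_*$. There $v_k\le o(1)-|z-z_*|^2$, while $v_k(z_k)\to0$. For large $k$ and every real-linear form $a$ of norm at most $r/4$, the function $v_k-a$ therefore has its maximum in the interior.

These maximum points fill a set of measure at least $c_r>0$, independently of $k$. This is the Alexandrov--Jensen argument, cf.~\cite[Lemma A.3]{CIL}. Indeed, the real Laplacian of $v_k$ is at least $-C$ by subharmonicity. So, after mollification, the Hessian is bounded at every maximum point. The area formula gives the measure bound, which passes to the limit.

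Since $\Sigma$ is a null set, one of these points $z$ satisfies $|b(z)|\le C_r$. There $v_k(z)\ge-r^2/2$, so the maximizing $t$ has $\theta_k(t)\le r^2$ and is interior to $I_k$. A local branch $g=t\log F_t$ then satisfies, at $(t,z)$,
\[
\Re g=\Psi(z_*)+O(r),\quad\nabla g=(\Psi_x-i\Psi_y)(z_*)+O(r),\quad t\partial_t\Re g=t\theta_k'(t)\to0 .
\]
Also $|D^2g|\le C$, because the real Hessian of $\Re g$ is traceless and bounded above. In terms of $g$, equation \eqref{Feq} reads
\[
t\partial_tg-g+z\cdot\nabla g-\nabla g\cdot\nabla g=t\big(\cL g-\tfrac12z\cdot b\big).
\]
Take real parts, let $k\to\infty$, and then let $r\to0$. At $z_*$ we get
\[
\Psi=x\cdot\Psi_x+y\cdot\Psi_y-|\Psi_x|^2+|\Psi_y|^2\ge(2-4\eps)\Psi,
\]
a contradiction. Hence $|F_t|\le e^{o(1/t)}$ locally uniformly on $\C^n$.

\smallskip\noindent\textbf{Step 3: extrapolation to $t=0$.}
Fix $j$, a large $R$ and a small $\delta$. For $J\in\mathbb N$ let $t=\delta/J$. Interpolate $s\mapsto F_s(z)$ by a polynomial at $J+1$ equidistant nodes spanning $[t,2t]$, and let $P_J(z)$ be the coefficient of $s^j$. On $|s|=t$, the moduli of the Lagrange polynomials sum to at most $(6e)^J$. For large $J$, Step 2 thus gives $|P_J|\le20^J$ on $|z|\le2R$. By \eqref{gevrey}, $|P_J-U_j|\le(C\delta)^J$ on $B_0$, with $C$ independent of $\delta$.

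The two-constants theorem provides $\theta=\theta(B_0,R)>0$ such that $|P_{J+1}-P_J|\le C(20(C\delta)^\theta)^J$ on $|z|\le R$. For small $\delta$, the sequence $P_J$ therefore converges on that ball to an extension of $U_j$.
\end{proof}

\subsection{Geometry of the poles}

\begin{proposition}\label{p:poles}
Every irreducible component of $\Sigma$ is a hyperplane $\nu\cdot z=\zeta$ with a real unit vector $\nu$ and $\zeta\notin\R$. Near it, away from the other components,
\begin{equation}\label{pole}
b=-\frac{2k\nu}{\nu\cdot z-\zeta}+\beta
\end{equation}
with an integer $k\ge1$ and holomorphic $\beta$. On the hyperplane,
\begin{equation}\label{locus}
\nu\cdot\beta=0\qquad\text{and}\qquad\partial_\nu(\nu'\cdot\beta)=0\quad\text{for all }\nu'\perp\nu .
\end{equation}
Any two components are parallel or orthogonal.
\end{proposition}
\begin{proof}
\textbf{Step 1: a non-isotropic point.}
Minimize $\varphi(z)=|y|+\eps(1+|z|^2)^{1/2}$ over a component $\Sigma_1$. At a minimizer $z_0$ we have $y\ne0$, so $\varphi$ is smooth there. The tangent cone of $\Sigma_1$ at $z_0$ is a complex cone of dimension $n-1$ on which $d\varphi\ge0$. Hence it is the hyperplane $\ker\partial\varphi(z_0)$.

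Locally, $\Sigma_1$ is thus a finite branched cover of this hyperplane, of height $o(|z-z_0|)$. Over an open cone avoiding the branch locus, the gradients of the sheets tend to zero by Cauchy's estimates. So $2i\partial\varphi(z_0)=y/|y|+O(\eps)$ is a limit of normal directions. For small $\eps$, we obtain a smooth piece $\Sigma'\subset\Sigma_1$ that meets no other component and whose normals $\mathsf n$ satisfy $\mathsf n\cdot\mathsf n\neq0$. After shrinking, $\Sigma'$ has a holomorphic defining function $\rho$ with $\nabla\rho\cdot\nabla\rho=1$.

\smallskip\noindent\textbf{Step 2: the coefficient $U_0$.}
For each real $w$ write $U_0=\rho^{k(w)}\Theta$ with $\Theta\not\equiv0$ on $\Sigma'$. The identity $\omega\cdot b=-2\omega\cdot\nabla U_0/U_0$, valid for all $w$, shows that $\rho b$ is holomorphic and that $\omega\cdot(\rho b+2k(w)\nabla\rho)=0$ on $\Sigma'$. Some value $k$ is taken on a set of $w$ of positive measure. Therefore $\beta=b+2k\nabla\rho/\rho$ is holomorphic, and $k\ge1$.

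We now take $w$ in this set and a point of $\Sigma'$ where $\Theta\ne0$ and $\omega\cdot\nabla\rho\ne0$. The identities derived below are polynomial in $\omega$, so they extend to all of $\Sigma'$ and all $\omega\in\C^n$. The meromorphic functions $V_j=U_j/U_0$ satisfy
\begin{equation}\label{V}
(\omega\cdot\nabla+j)V_j=(\Delta+A\cdot\nabla+q)V_{j-1},\qquad V_0=1,
\end{equation}
where $A=\beta+2\nabla\Theta/\Theta$ obeys $\omega\cdot A=0$, and
\[
q=-\frac{k(k+1)}{\rho^2}+\frac{k(\Delta\rho+\beta\cdot\nabla\rho)}{\rho}+\frac{\Delta\Theta+\beta\cdot\nabla\Theta}{\Theta}.
\]
Along the line $s\mapsto w+s\omega$, the left side of \eqref{V} times $s^{j-1}$ equals $\frac d{ds}(s^jV_j)$. It therefore has no residue at $s=1$.

\smallskip\noindent\textbf{Step 3: the coefficient $U_1$.}
The vanishing of the residue of $q$ means that, on $\Sigma'$,
\[
(k+1)D^2\rho(\omega,\omega)+(\Delta\rho+\beta\cdot\nabla\rho)(\omega\cdot\nabla\rho)^2=0 .
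\]
Since $D^2\rho\,\nabla\rho=0$, the choice $\omega=\nabla\rho$ gives $\Delta\rho+\beta\cdot\nabla\rho=0$. Hence $D^2\rho=0$ and $\beta\cdot\nabla\rho=0$ on $\Sigma'$, and $\Sigma_1$ is a hyperplane. It has no real points, so its normal is a multiple of a real vector. This proves \eqref{pole} and the first part of \eqref{locus}. Both extend from $\Sigma'$ by analytic continuation.

\smallskip\noindent\textbf{Step 4: the coefficient $U_2$.}
Rotate so that $\rho=z_1-\zeta$. Now $q=-k(k+1)/\rho^2+q_0$ with holomorphic $q_0$. Put $a=k(k+1)/(\zeta-w_1)$. By \eqref{V}, $V_1=a/\rho+H$ with $(\omega\cdot\nabla+1)H=q_0$, and $H$ is holomorphic by transversality. Up to holomorphic terms, the right side of \eqref{V} for $j=2$ is
\[
\frac{a(2-k(k+1))}{\rho^3}-\frac{aA_1}{\rho^2}+\frac{aq_0}{\rho}-\frac{k(k+1)H}{\rho^2}.
\]
After multiplication by $s$, the first term has no residue, and the residues of the last two cancel. Hence $(\omega\cdot\nabla+1)A_1=0$ on $\Sigma'$. Subtracting $\partial_1(\omega\cdot A)=0$ gives $\sum_j\omega_j(\partial_j\beta_1-\partial_1\beta_j)=0$. As $\beta_1$ vanishes on $\Sigma'$, the second part of \eqref{locus} follows.

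\smallskip\noindent\textbf{Step 5: orthogonality.}
Let two distinct components meet at $x_0+iy_0$, and let $E$ be the real plane spanned by their normals. Consider all components with $\nu\in E$ and $\Re\zeta=\nu\cdot x_0$. They cut $x_0+iE$ in a locally finite arrangement of lines. We view it in $E$, where it is symmetric about the origin and avoids the origin.

At a vertex, let the lines have angles $\theta_i$ and multiplicities $k_i$. They correspond to all components through one complex subspace of codimension two. Near a generic point of that subspace, $b+2\sum_ik_i\nu_i/(\nu_i\cdot z-\zeta_i)$ is holomorphic. The first condition in \eqref{locus} therefore gives
\[
\sum_{j\ne i}k_j\cot(\theta_j-\theta_i)=0\qquad\text{for every }i .
\]
So consecutive lines enclose an angle of at most $\pi/2$, with equality only if exactly two lines meet. In particular, no cell has an obtuse angle.

The cell containing the origin is a bounded, centrally symmetric polygon, and hence a rectangle. Consider the strip between two of its opposite sides. The next cell along the strip has two adjacent right angles, so it is a rectangle or a half-strip. By induction, every line crossing the strip is perpendicular to it. All remaining lines are parallel to it. The two original normals are thus orthogonal.
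\end{proof}

\subsection{Growth of the drift}
It remains to exclude drifts such as $\sin x$. If $b$ is very large near some complex point, then functions in the range of $\K_T$ are nearly constant along $b$ there. A dimension count shows that this contradicts \eqref{f1}.

\begin{proposition}\label{p:growth}
Let $d(z)=\min\{1,\operatorname{dist}(z,\Sigma)\}$. There is $\kappa$ such that $|b(z)|\,d(z)^\kappa\le C(1+|z|)^\kappa$.
\end{proposition}
\begin{proof}
We choose a large constant $A$, then $\kappa\ge30$, and then $r$ large. Put $d_r(z)=\min\{d(z),r-|z|\}$. By Proposition~\ref{p:poles}, $|b|d_r^\kappa$ is continuous on $|z|\le r$. It suffices to show that its maximum is less than $r^\kappa$. Suppose otherwise, let $z_0$ be a maximum point, and put $\Lambda=|b(z_0)|$ and $\delta=d_r(z_0)$. Then
\[
\Lambda\ge(r/\delta)^\kappa,\qquad|b|\le2\Lambda\quad\text{on }|z-z_0|\le\delta/(2\kappa).
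\]

\noindent\textbf{Step 1: many solutions.}
Let $\mathcal V$ be the real span of the Dirichlet eigenfunctions of $Q=(-r,r)^n$ with eigenvalue at most $r^2$, extended by zero. Then $\dim\mathcal V\ge cr^{2n}$. Let $T=t+2$ with $t$ small. For a unit vector $\varphi\in\mathcal V$ put $g=\K_T^*\varphi$ and $u=\K_Tg/\|g\|_2$. Then $\langle u,\varphi\rangle=\|g\|_2$ and $\cL^j\K_T=\K_t(\cL^j\K_1)\K_1$. By \eqref{f1}, \eqref{L2} and Lemmas~\ref{l:grow} and~\ref{l:time},
\begin{equation}\label{many}
\|u\|_{L^2(Q)}\ge e^{-Cr^2},\qquad|\cL^ju(z)|\le C^{j+1}j!\,e^{C|z|^2}.
\end{equation}

\noindent\textbf{Step 2: local coordinates.}
Let $D=\lceil Ar^2\rceil$, $J=\lceil15D/\kappa\rceil$ and $\eta=\delta/r^3$. Write $z=z_0+\eta\mathsf U\xi$, where $\mathsf U$ is unitary with first column $b(z_0)/\Lambda$. Let $\|\cdot\|$ be the $\ell^1$-norm of the Taylor coefficients in $\xi$. Then $(\eta/\Lambda)\cL=\partial_{\xi_1}+\mathcal E$. The first-order coefficients of $\mathcal E$ have norm $O(\kappa/r^3)$, and the second-order ones have norm $O(1/(\eta\Lambda))$. Hence $\|\mathcal Ep\|\le\frac12\|p\|$ for polynomials of degree at most $D+2$.

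The cube $Q$ lies in the $\xi$-polydisc of radius $R=(1+\sqrt n)r/\eta$, and $2R\le(r/\delta)^5$. Put $u_j=(\eta/\Lambda)^j\cL^ju$. By \eqref{many}, for $j\le J$ we have $|u_j|\le M\Lambda^{-j/2}$ on the polydisc of radius $4R$, where $M=e^{C_1r^2}$ and $C_1$ is independent of $A$ and $\kappa$. The Taylor polynomials $p_j$ of $u_j$ of degree $D$ thus satisfy
\[
\|u_j-p_j\|\le2^nM\Lambda^{-j/2}(2R)^{-D}.
\]

\noindent\textbf{Step 3: counting.}
Require $p_j$ to vanish on $\xi_1=0$ for all $j<J$. These are at most $2J(D+1)^{n-1}\le CA^nr^{2n}/\kappa$ real linear conditions on $\varphi$. For large $\kappa$, some unit vector in $\mathcal V$ satisfies them. Then $\|\partial_{\xi_1}p_j\|\ge\|p_j\|$. Truncating $u_{j+1}=(\partial_{\xi_1}+\mathcal E)u_j$ at degree $D$ gives
\[
\tfrac12\|p_j\|\le\|p_{j+1}\|+2D\|u_j-p_j\|,\qquad j<J .
\]
By iteration and the choice of $J$,
\[
\|p_0\|\le CM\big(\Lambda^{-J/3}+D(2R)^{-D}\big)\le CMD(2R)^{-D}.
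\]
On $Q$ we obtain $|u|\le R^D\|p_0\|+2^{n-D}M\le CMD2^{-D}$. For large $A$, this contradicts \eqref{many}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:split}}
By Proposition~\ref{p:poles}, after a rotation $\Sigma=\bigcup_{i\le m}\{z_i\in Z_i\}$ with nonempty discrete sets $Z_i\subset\C\setminus\R$. Let $e_i$ be the unit vectors. By \eqref{pole}, the map
\[
\tilde b(z)=b(z)-\sum_{i\le m}b_i(z_ie_i)\,e_i
\]
is entire. Jensen's formula, applied to $\det Du$ from \eqref{mero} on $\C e_i$, shows that $Z_i$ has $O(r^2)$ points of modulus at most $r$. So there are arbitrarily large tori $|z_1|=\dots=|z_n|=r$ at distance at least $c/r$ from $\Sigma$. On these, $\tilde b$ is polynomially bounded by Proposition~\ref{p:growth}. Hence $\tilde b$ is a polynomial. Being Lipschitz on $\R^n$, it is affine.

Let $i\le m$. The first condition in \eqref{locus} shows that $\tilde b_i$ is constant on a hyperplane $z_i=\zeta$. It also vanishes on $\C e_i$, so $\tilde b_i=0$. The second condition gives $\partial_i\tilde b_j=0$ for $j\ne i$. This is the asserted product form. Finally, \eqref{Linf} for functions of $x_i$ alone shows that each scalar factor satisfies condition (c) of Theorem~\ref{t:equiv}. \qed

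\section{Scalar systems}\label{s:scalar}

\begin{theorem}[Scalar classification]\label{t:scalar}
A Lipschitz function $b:\R\to\R$ is admissible if and only if it is a Stieltjes drift.
\end{theorem}

\subsection{Monodromy and zero-free regions}
The local input is the following known criterion.

\begin{lemma}[{\cite{DG}; \cite[Lemma 2 and its proof]{Ves}}]\label{l:mono}
Let $\tau\not\equiv0$ be entire and $b=-2\tau'/\tau$. All solutions of $u''+bu'=\lambda u$ are entire for all $\lambda\in\C$ if and only if {\rm(S)} holds.
\end{lemma}

The cited statement concerns meromorphy of $\psi=u/\tau$, which solves $\psi''=(b'/2+b^2/4+\lambda)\psi$. The two forms agree, because the exponents of $u$ at a $k$-fold zero of $\tau$ are $0$ and $2k+1$.

We split (G) into a weaker growth bound and a zero-free region.
\begin{enumerate}
\item[(W)] $|\tau(x+z)|\le C\tau(x)e^{C(b(x)^2+|z|^2)}$ for all $x\in\R$ and $z\in\C$.
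\item[(Z)] There is $\eps>0$ such that $\tau$ has no zero within distance $4\eps|b(x)|$ of $x\in\R$ whenever $|b(x)|$ is large enough.
\end{enumerate}
Clearly (G) implies (W). If (W) and (Z) hold, the Borel--Carath\'eodory inequality for $\log\tau$ gives
\begin{equation}\label{blip}
|b'(z)|\le C\qquad\text{for }|z-x|\le2\eps|b(x)|\text{ and large }|b(x)| .
\end{equation}
Taylor's formula then yields (G) in this range, and (W) yields it elsewhere. So (W) and (Z) together imply (G).

We prove (Z) by rescaling, using the following compactness property \cite[Theorems 3.2.12 and 3.2.13]{Hor}. Let $v_j$ be subharmonic on $\C$, locally uniformly bounded above, and bounded below at $0$. Then a subsequence converges in $L^1_{\rm loc}$, together with its gradients, to a subharmonic $v$, and $\limsup v_j\le v$ pointwise.

\begin{lemma}\label{l:zero}
Let $\tau_j$ be entire functions satisfying {\rm(S)}, and let $N_j\to\infty$. If $N_j^{-1}\log|\tau_j(\zeta)|\to\Re\zeta+\mathrm{const}$ in $L^1_{\rm loc}$, then $\tau_j$ has no zeros in $|\zeta|\le1$ for large $j$.
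\end{lemma}
\begin{proof}
We drop the index $j$. Write $\tau'/\tau=g+\sum k_i/(\zeta-\zeta_i)$, summing over the zeros in $|\zeta|<3$. By hypothesis, $\sum k_i=o(N)$ and $g/N\to1$ uniformly on $|\zeta|\le2$. The first relation in (S) reads
\begin{equation}\label{equil}
g(\zeta_i)+\sum_{i'\ne i}\frac{k_{i'}}{\zeta_i-\zeta_{i'}}=0 .
\end{equation}
Let $n_l$ count the zeros, with multiplicity, in $|\zeta|<s_l=1+2^{-l}$. We show by an iteration of De Giorgi type that $n_l\le4^{-l-3}N$ for all $l\ge-1$, which proves the lemma. For large $j$, this holds for $l\le1$. Assume it up to $l+1$.

Let $|\zeta_i|<s_{l+1}$. The zeros with $|\zeta_{i'}|\ge s_l$ contribute at most $\sum_{p=0}^l2^{p+1}n_{p-1}\le N/4$ to \eqref{equil}. So the sum over $|\zeta_{i'}|<s_l$ has real part at most $-N/2$. Multiply by $k_i\chi(\zeta_i)$, where $\chi\ge0$ is $2^{l+2}$-Lipschitz, equals $1$ on $|\zeta|\le s_{l+2}$ and vanishes on $|\zeta|\ge s_{l+1}$. Summing over $i$ and symmetrizing in $i,i'$ gives $Nn_{l+2}\le2^{l+2}n_l^2\le4^{-l-5}N^2$.
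\end{proof}

Suppose that (Z) fails. After a reflection, if necessary, there are real $x_j$ with $B_j=-b(x_j)\to\infty$ and radii $r_j\to\infty$ with $r_j=o(B_j)$, such that $\tau$ has a zero within distance $r_j$ of $x_j$. Put
\begin{equation}\label{blow}
h_j(\zeta)=\frac{2}{B_jr_j}\log\frac{|\tau(x_j+r_j\zeta)|}{\tau(x_j)} .
\end{equation}
By Lemma~\ref{l:zero}, condition (S) excludes that a subsequence of $h_j$ converges to $\Re\zeta+\mathrm{const}$.

\subsection{Proof of necessity in Theorem~\ref{t:scalar}}
Let $b$ be admissible.

\smallskip\noindent\textbf{Step 1: (S) and (W).}
For $w=0$ we have $U_0=\tau$, so $\tau$ is entire. By Gronwall's lemma, every solution of $\cL u=\lambda u$ on $\R$ is $O(e^{\ell x^2})$. It\^o's formula and \eqref{dev} give $u=e^{-\lambda t}\K_tu$ for small $t$. Hence $u$ is entire by Lemma~\ref{l:grow}, and (S) follows from Lemma~\ref{l:mono}.

The solution $u(x)=\tau(x_0)^{-2}\int_{x_0}^x\tau^2$ of $\cL u=0$ is bounded by $C\exp(Cb(x_0)^2+\gamma|x-\phi_t(x_0)|^2)$ with $\gamma=\gamma(\ell)$. Lemma~\ref{l:grow} and Cauchy's estimate for $u'$ give (W).

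\smallskip\noindent\textbf{Step 2: two slowly varying solutions.}
Suppose that (Z) fails. We use \eqref{blow} and write $B=B_j$, $r=r_j$. On $I=\{|x-x_j|\le B/(2\ell)\}$ we have $B/2\le-b\le3B/2$. For $\lambda=\mp Br$, we seek solutions $u_\pm$ of $\cL u=\lambda u$ with $u(x_j)=1$ and $u'/u=\lambda/b+\vartheta$ on $I$. This means
\[
\vartheta'=|b|\vartheta-(\lambda/b+\vartheta)^2+\lambda b'/b^2 .
\]
Solve from right to left, starting with $\vartheta=0$ at the right end of $I$. As long as $|\vartheta|\le r$, the last two terms are bounded by $10r^2$, so $|\vartheta|\le20r^2/B=o(r)$. Thus $\vartheta$ exists on all of $I$, where
\[
|u'/u|\le3r,\qquad|bu'/u-\lambda|\le30r^2 .
\]
For $t\le1/(6\ell)$, the point $x_j'=\phi_t(x_j)$ lies in the middle half of $I$. Integration along the flow gives $\log u(x_j')=\lambda t+O(r^2)$. Outside $I$ we have $|b|+|\lambda|^{1/2}\le11\ell|x-x_j'|$. Gronwall's lemma now gives $|u(x)|\le\exp(\lambda t+Cr^2+\gamma|x-x_j'|^2)$ on $\R$, with $\gamma=\gamma(\ell)$. Since $u=e^{-\lambda t}\K_tu$, Lemma~\ref{l:grow} yields
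\begin{equation}\label{slow}
r^{-2}\log|u_\pm(x_j+r\zeta)|\le C(1+|\zeta|^2),\qquad\zeta\in\C .
\end{equation}

\noindent\textbf{Step 3: passage to the limit.}
The function $\log|\tau(x_j+z)/\tau(x_j)|-\Re(Bz/2+\ell z^2)$ is nonpositive on $\R$. By (W), it is at most $CB^2$ on $|z|\le B$. So \eqref{tc} shows that the $h_j$ are locally uniformly bounded above. Along a subsequence, $h_j\to h$, and the left sides of \eqref{slow} converge to subharmonic functions $H_\pm$. The same compactness, applied to $u_\pm'$, bounds $u''/(ru')$ in $L^1_{\rm loc}(d\zeta)$. The differential equation reads
\[
-\frac bB\cdot\frac{u'}{ru}=\pm1+\frac rB\cdot\frac{u''}{ru'}\cdot\frac{u'}{ru},
\]
and its last term tends to zero locally in measure. Therefore $(2\partial h)(2\partial H_\pm)=\pm1$ almost everywhere.

It follows that $H_++H_-$ is a constant $c_0$, so both functions are harmonic. By \eqref{slow}, $H_+$ is a polynomial, and it is symmetric under conjugation. For real $\zeta$, the left sides of \eqref{slow} tend to $\pm\zeta$, whence $\zeta\le H_+(\zeta)\le\zeta+c_0$. Thus $2\partial H_+=1$ and $h=\Re\zeta+\mathrm{const}$, a contradiction. This proves (Z), and hence (G). \qed

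\subsection{Proof of sufficiency in Theorem~\ref{t:scalar}}
Let $b$ be a Stieltjes drift, so that (W) holds. If (Z) failed, (G) would give $h_j\le\Re\zeta+o(1)$ locally uniformly in \eqref{blow}. As $h_j(0)=0$, every limit would equal $\Re\zeta$ by the maximum principle. Hence (Z) and \eqref{blip} hold.

Fix a small $t$. Let $\|g\|_\infty\le1$, $f=\K_tg$, $x_0\in\R$ and $B=|b(x_0)|$. We show that $f$ is entire and $|f(x_0+iy)|\le Ce^{Cy^2}$. This is condition (c) of Theorem~\ref{t:equiv}.

\smallskip\noindent\textbf{Step 1: large distances.}
Let $\sum_j\lambda^jv_j$ and $\sum_j\lambda^j\tilde v_j$ be the solutions of $\cL u=\lambda u$ with Cauchy data $(1,0)$ and $(0,1)$ at $x_0$. They are entire by Lemma~\ref{l:mono}. Let $R\ge1+B$. By (W) and the compactness property above, the area integral of $|b|$ over $|z-x_0|\le2R$ is at most $CR^3$. So there is a circle around $x_0$, of radius in $[R,2R]$, on which $\int|b|\,|dz|\le CR^2$.

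Apply Gronwall's lemma along the real axis and then along this circle. For $|\lambda|\ge1$, both solutions are bounded there by $2\exp(CR^2+CR|\lambda|^{1/2})$. By the maximum principle, the same holds inside. Given $\delta\in(0,1)$, Cauchy's estimate on $|\lambda|=(j+1)/\delta$ yields
\[
|v_j(z)|+|\tilde v_j(z)|\le e^{C_\delta R^2}(e\delta)^j/j!,\qquad|z-x_0|\le R .
\]
On the real line,
\[
f=\sum_{j\ge0}\big(\cL^jf(x_0)\,v_j+(\cL^jf)'(x_0)\,\tilde v_j\big).
\]
Indeed, by repeated integration, the remainder on a compact interval is at most $C^j\sup|\cL^jf|/(2j)!$, which tends to zero by Lemma~\ref{l:time}. For small $\delta$, the same lemma shows that the series converges locally uniformly on $\C$, with
\begin{equation}\label{far}
|f(z)|\le C\exp\big(CB^2+C|z-x_0|^2\big).
\end{equation}

\noindent\textbf{Step 2: small distances.}
By \eqref{far}, it remains to treat large $B$ and $|y|\le\delta B$ for some $\delta>0$. Let $X=X^{x_0}$. For real $\xi$, Girsanov's theorem for the shifted path $X_s+\xi(1-s/t)$ gives $f(x_0+\xi)=\bE[g(X_t)Z_\xi]$, where
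\[
Z_\xi=\exp\Big(\int_0^t\theta\,dW-\frac12\int_0^t\theta^2ds\Big),\qquad
\theta_s=\frac{b(X_s+\xi(1-s/t))-b(X_s)+\xi/t}{\sqrt2}.
\]
Let $\mathcal A$ be the event that $|X_s-x_0|<\eps B$ for all $s\le t$. For small $t$, \eqref{dev} gives $\mathbb P(\mathcal A^c)\le Ce^{-cB^2}$.

Stop the integrals when $X$ leaves this interval. By \eqref{blip}, the stopped $Z_\xi$ extends holomorphically to $|\xi|<\eps B$, with $|\theta|\le C|\xi|$ and $\bE|Z_\xi|^2\le e^{C|\xi|^2}$. Thus $\tilde f(\xi)=\bE[g(X_t)Z_\xi\mathbf 1_{\mathcal A}]$ is holomorphic there and bounded by $e^{C|\xi|^2}$. For real $\xi$, the Cauchy--Schwarz inequality gives
\[
|f(x_0+\xi)-\tilde f(\xi)|\le Ce^{C\xi^2-cB^2}.
\]
By \eqref{far} and Lemma~\ref{l:tc}, this difference is bounded for complex $|\xi|\le\delta B$. Taking $\xi=iy$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{t:main} and Corollary~\ref{c:main}}\label{s:pfmain}
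Necessity in Theorem~\ref{t:main} follows from Theorems~\ref{t:split} and~\ref{t:scalar}. Conversely, the Koopman operator of a product system is a tensor product. Each scalar factor maps $L^2$ boundedly into a Gaussian RKHS by Theorems~\ref{t:scalar} and~\ref{t:equiv}. So does the affine factor, which is a Gaussian convolution followed by an invertible affine substitution. A tensor product of Gaussian RKHSs is Gaussian, so $b$ is admissible.

By Theorem~\ref{t:split}, an admissible drift without poles is affine. This is the first claim of the corollary. For the second, a time change replaces the noise level $\eps$ by the drift $b/\eps$. If this is admissible for one $\eps$, then $b$ has a polar hyperplane. By \eqref{pole}, the residue of $\nu\cdot b$ there equals $-2k\eps$, with some $k\in\mathbb N$, for every admissible level $\eps$. \qed

\section{Examples}\label{s:ex}

\subsection{Bounded drift: the hyperbolic tangent}
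For $b=-a\tanh x$ we have $\tau=(\cosh x)^{a/2}$. This is entire exactly when $a\in\{0,2,4,\dots\}$. In that case, (G) follows from $|\cosh z|\le\cosh x$, and (S) holds because $\tanh$ is odd about each of its poles.

For $a=2$, invariance can also be read off from the classical transition density, cf.~\cite{Won}:
\[
p_t(x,w)=\sum_\pm\frac{1\pm\tanh w}2\,G_t(w-x\pm2t)+\frac1{2\cosh^2w}\int_{-2t}^{2t}G_t(w-x+s)\,ds .
\]
For $f\in L^2$, this exhibits $\K_tf$ as the convolution of $G_t$ with an $L^2$-function. Hence $\bH_\Gamma$ is invariant under $\K_t$ whenever $0<\Gamma\le4t$.

\subsection{Unbounded drift: a double-well potential}
For $0<a<1$, let
\[
\tau''=(x^2-a)\tau,\qquad\tau(0)=1,\quad\tau'(0)=0 .
\]
Thus $\tau(x)=e^{-x^2/2}\,{}_1F_1(\frac{1-a}4;\frac12;x^2)$, which is positive and tends to infinity. It is concave for $x^2<a$ and convex for $x^2>a$. So $V=2\log\tau$ is a double-well potential, of the type studied in~\cite{HZ}.

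The zeros of $\tau$ are simple, and $\tau''$ vanishes at them, so (S) holds. In $|\arg z|\le\pi/8$, the classical asymptotics of ${}_1F_1$ give $\tau(z)\sim cz^{-(1+a)/2}e^{z^2/2}$. As $\tau$ is even, $(\log\tau)''$ is bounded for $|y|\le|x|/10$ and large $|x|$. Hence $b=-V'$ is Lipschitz, and (G) holds in that region. Elsewhere, (G) follows from $|\tau(z)|\le Ce^{C|z|^2}$ and $\inf_\R\tau>0$. This bistable system therefore preserves a Gaussian RKHS at every lag and satisfies the kEDMD bound of Theorem~\ref{t:equiv}(d).

In contrast, the bistable drift $b(x)=-x+2\sin x$ is entire. By Corollary~\ref{c:main}, it preserves no Gaussian RKHS, for any lag or positive noise level, and the bound (d) fails for every bandwidth.

\section{Conclusions and Outlook}\label{s:end}
For SDEs on $\R^n$ with Lipschitz drift and nondegenerate additive noise, we have characterized Koopman invariance of Gaussian kernel spaces. Noise does enlarge the class of invariant systems beyond the affine ones, but only by uncoupled scalar equations with trivial monodromy. For every other system in this class, an error analysis with Gaussian kernels has to do without the invariance hypothesis.

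The scalar drifts are characterized by (G) and (S), and we have not listed all solutions of these conditions. State-dependent or degenerate noise, superlinear drifts, and the reflecting boundaries used in the experiments of~\cite{Her} are not covered by our results.

\end{document}
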